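# Primal Rates for Primal-Dual Methods: From an Exchange Error Bound to the Last Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual hybrid gradient method (PDHG) with fixed step sizes and without averaging, restarts or anchoring. The problem is $\min f(x)+h(x)+g(Ax)$, where $f$ is smooth and convex, $h$ and $g$ are separable and convex, and a saddle point exists. Let $D$ be the initial distance to the saddle points, and let $\Lambda$ be a Hoffman-type constant that depends only on $A$ and the step sizes. We prove that the residual of the last iterate falls below $\varepsilon D$ within
$$O\big(1/\varepsilon+\Lambda^2\log(2+1/(\Lambda\varepsilon))\big)$$
iterations. This is tight up to an absolute constant for every $A\ne0$ and every $\varepsilon\le1/(2\Lambda)$. Under a KKT error bound with condition number $\kappa$, the residual halves every $O(\kappa+\Lambda^2)$ iterations, whereas the classical estimate is $O(\kappa^2)$. Without any error bound, the trajectory has length at most $C\Lambda D$, where $C$ depends only on the dimension. The upper bounds also cover ADMM and the proximal point method.

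## 1 Introduction

The object of this paper is the problem
$$\min_{x\in\mathbb R^n}\ f(x)+h(x)+g(Ax),\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is nonzero, $f$ is convex with an $L$-Lipschitz gradient, and $h,g$ are closed, proper and convex. Taking $g$ to be the indicator of $\{t:t\le b\}$ gives the linearly constrained problem of Liu and Li [15]. The Lagrangian is
$$\mathcal L(x,y)=f(x)+h(x)+y^TAx-g^*(y).$$
For $z=(x,y)$, put
$$\mathcal A_0(z)=\big(\partial h(x)+A^Ty\big)\times\big(\partial g^*(y)-Ax\big),\qquad \mathcal A(z)=\mathcal A_0(z)+(\nabla f(x),0).$$
We assume throughout that the KKT set $\mathcal Z^\star=\mathcal A^{-1}(0)$ is nonempty.

Fix a symmetric matrix $M\succeq\operatorname{diag}(LI,0)$. We analyze any sequence satisfying
$$w_k=(u_k,v_k):=M(z_{k-1}-z_k)-(\nabla f(x_{k-1}),0)\in\mathcal A_0(z_k),\qquad k\ge1.\tag{2}$$
Let $\mu_x,\mu_y>0$ be upper bounds on the norms of the two diagonal blocks of $M$. Note that $\mu_x\ge L$. The main example is
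$$M=\begin{pmatrix}I/\tau&-A^T\\-A&I/\sigma\end{pmatrix},\qquad \tau(L+\sigma\|A\|^2)\le1,\qquad \mu_x=\frac1\tau,\quad\mu_y=\frac1\sigma.$$
Then (2) is PDHG with $f$ linearized [4, 6]:
$$\begin{aligned}
x_k&=\operatorname{prox}_{\tau h}\big(x_{k-1}-\tau(\nabla f(x_{k-1})+A^Ty_{k-1})\big),\\
y_k&=\operatorname{prox}_{\sigma g^*}\big(y_{k-1}+\sigma A(2x_k-x_{k-1})\big).
\end{aligned}$$
When $f=0$, replacing $I/\tau$ by $\sigma A^TA$ gives ADMM after a change of variables [4], and $M=I$ gives the proximal point method. Remark 1 treats the variants that do not linearize $f$.

With $\|z\|_M^2=z^TMz$, write
$$d_k=z_{k-1}-z_k,\qquad s_k=\|d_k\|_M,\qquad D_k=\operatorname{dist}_M(z_k,\mathcal Z^\star),\qquad D=D_0.$$
The residual $s_k$ controls the KKT error, because
$$r_k:=Md_k+(\nabla f(x_k)-\nabla f(x_{k-1}),0)\in\mathcal A(z_k),\qquad\|r_k\|\le2\|M\|^{1/2}s_k.\tag{3}$$
By convexity, it also controls the smoothed duality gap of [10, 15]: $G_\xi(z_k;\dot z)\le\langle r_k,z_k-\dot z\rangle+\|r_k\|^2/(2\xi)$.

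Liu and Li split this gap into a primal part and a dual part in order to carry primal error-bound arguments over to saddle problems. They obtain quadratic growth with a constant of order $\gamma^2$, where $\gamma$ is the constant of the KKT error bound. The square reflects a general loss. Gradient descent on a smooth convex function has residual $O(1/k)$, needs $O(1/\gamma)$ steps to halve its error, and has a trajectory of finite length. For (2), the general estimates are $O(1/\sqrt k)$ and $O(1/\gamma^2)$, and they do not bound the length.

We show that all three primal properties hold for (2) when $g$ is separable and $h$ is a sum of convex functions of linear forms. The smooth part $f$ is arbitrary. The class includes linear and convex quadratic programs, and all smooth convex programs with linear constraints and a separable regularizer. The price is a single number $\Lambda$, which depends only on $A$, the linear forms and the step sizes. The main idea is to split the *value function* into a primal and a dual part, up to a bilinear error. This makes $\mathcal A_0$ a subdifferential up to an error that the iteration can absorb.

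The closest earlier results are the following.

- For the last iterate, the known general bound is $s_k=O(D/\sqrt k)$, and its exponent cannot be improved for arbitrary $h,g$ [9, 11]. Rates of order $1/k$ are obtained by averaging [4] or anchoring [14]. Theorem 1 gives $1/k$ for the unmodified iteration, uniformly over $f,h,g$ in the class above.
- On sharp problems with condition number $\kappa$, restarted PDHG needs $O(\kappa)$ steps to halve the error, while unrestarted PDHG can need order $\kappa^2$ [1]. The refined analysis of [17] for linear programs has a first phase whose length depends on the cost and the right-hand side. Theorem 2 shows that in our class only the part of the condition number that comes from the matrices is squared. For relations between primal, dual and KKT error bounds, see [13].
- Cole, Hertrich, Tao and Végh [5] solve linear programs with a first-order method governed by a condition number of the matrix. Their method fixes variables recursively and has polylogarithmic dependence on the accuracy. Our results concern the standard iteration and general convex data.
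- Lemma 1 is a form of the proximity theorems of [7, 12], written as an exchange inequality in the spirit of [19]. Cyclic monotonicity characterizes subdifferentials [20], and angle-boundedness [2] is a classical relaxation of it. The last step of Theorem 3 adapts the mean-width argument for self-contracted curves [8, 18].

We do not treat nonlinear constraints. The number $\Lambda$ can be very large for a general matrix, although the iteration never uses it.

## 2 Error Bound

Let $F_v(x)=h(x)+g(Ax+v)$ be the nonsmooth part of the objective after a shift $v$ of the constraints. Our only structural hypothesis is a primal one.

**Assumption 1** (exchange error bound). *There is $\chi>0$ with the following property. For all $x,x'\in\mathbb R^n$ and $v,v'\in\mathbb R^m$, some $\delta$ with $\|\delta\|\le\chi\|v-v'\|$ satisfies*
$$F_{v'}(x+\delta)+F_v(x'-\delta)\le F_v(x)+F_{v'}(x').\tag{4}$$

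For indicator functions, (4) says that a point feasible for $v$ is within $\chi\|v-v'\|$ of a point feasible for $v'$, as in Hoffman's bound. It imposes no growth on the objective. We set
$$\Lambda=\max\{1,\ \chi\sqrt{\mu_x\mu_y}\}.$$
For PDHG, $\Lambda=\max\{1,\chi/\sqrt{\tau\sigma}\}$, which does not depend on the ratio $\tau/\sigma$.

**Definition 1.** *Let $B$ be a matrix with $n$ columns. A pair $(K,I)$ of row index sets is admissible if $I\neq\emptyset$ and the rows of $B_K$ and $A_I$ together are linearly independent. In that case $A_I$ maps $\ker B_K$ onto $\mathbb R^I$. Let $\omega(K,I)>0$ be the smallest of the $|I|$ singular values of this map, and define*
$$\chi(A,B)=\max_{(K,I)\text{ admissible}}1/\omega(K,I).$$

When $B$ is the identity, $\chi(A,B)$ is the largest value of $\|S^{-1}\|$ over nonsingular square submatrices $S$ of $A$. If $A$ is also totally unimodular, this is at most $\min\{m,n\}$, since the entries of $S^{-1}$ lie in $\{0,\pm1\}$.

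**Lemma 1.** *Suppose that $h(x)=\sum_lh_l((Bx)_l)$ and $g(t)=\sum_ig_i(t_i)$, with $h_l,g_i$ closed, proper and convex on $\mathbb R$. Then Assumption 1 holds with $\chi=\chi(A,B)$.*

*Proof.* Put $\Delta=x'-x$ and $e=v'-v$. Choose signs $\epsilon_l,\epsilon_i'\in\{\pm1\}$ such that $\Delta$ belongs to the polyhedron
$$\Pi=\{\delta:\ \epsilon_l(B\delta)_l\ge0\ \ \forall l,\quad\epsilon_i'(A\delta+e)_i\ge0\ \ \forall i\}.$$
Every minimal face of $\Pi$ is an affine set $\{\delta:B_K\delta=0,\ A_I\delta=-e_I\}$ defined by linearly independent rows. Its point of least norm therefore has norm at most $\chi(A,B)\|e\|$.

If one point is chosen in each minimal face, then $\Pi$ is the convex hull of these points plus the recession cone of $\Pi$ [21, Theorems 8.4 and 8.5]. Hence $\Delta=\delta+\rho$, where
$$\delta\in\Pi,\qquad\|\delta\|\le\chi(A,B)\|e\|,\qquad\epsilon_l(B\rho)_l\ge0,\qquad\epsilon_i'(A\rho)_i\ge0.$$

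A convex function $\varphi$ on $\mathbb R$ satisfies $\varphi(t+\alpha)+\varphi(t+\beta)\le\varphi(t)+\varphi(t+\alpha+\beta)$ whenever $\alpha\beta\ge0$. Apply this to $h_l$ with
$$(t,\alpha,\beta)=\big((Bx)_l,\ (B\delta)_l,\ (B\rho)_l\big),$$
and to $g_i$ with
$$(t,\alpha,\beta)=\big((Ax+v)_i,\ (A\delta+e)_i,\ (A\rho)_i\big).$$
Summing and using $x+\rho=x'-\delta$ gives (4). □

**Definition 2.** *The value function is $\Phi(u,v)=\inf_x\{F_v(x)-\langle u,x\rangle\}$. We write $\mathcal U$ and $\mathcal V$ for the projections of the range of $\mathcal A_0$ onto the first and second blocks.*

Suppose that $(u,v)\in\mathcal A_0(x,y)$, that is, $u-A^Ty\in\partial h(x)$ and $y\in\partial g(Ax+v)$. Adding the two subgradient inequalities gives
$$F_{v'}(x')\ge F_v(x)+\langle u,x'-x\rangle+\langle y,v'-v\rangle\qquad\text{for all }x',v'.$$
So $\Phi(u,v)=F_v(x)-\langle u,x\rangle$ is finite, and for all $u',v'$,
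$$\Phi(u,v')\ge\Phi(u,v)+\langle y,v'-v\rangle,\qquad\Phi(u',v)\le\Phi(u,v)-\langle x,u'-u\rangle.\tag{5}$$
It follows that $\Phi$ is finite on $\mathcal U\times\mathcal V$. Also $0\in\mathcal V$, because $(-\nabla f(x^\star),0)\in\mathcal A_0(z^\star)$ for $z^\star\in\mathcal Z^\star$.

## 3 From Error Bound to Descent

Assumption 1 is in force throughout this section. We begin with the splitting of the value function.

**Lemma 2.** *For $u,u'\in\mathcal U$ and $v,v'\in\mathcal V$,*
$$\big|\Phi(u,v)+\Phi(u',v')-\Phi(u,v')-\Phi(u',v)\big|\le\chi\|u-u'\|\,\|v-v'\|.$$

*Proof.* Given $x,x'$, take $\delta$ as in (4). Then
$$\begin{aligned}
\Phi(u,v')+\Phi(u',v)&\le F_{v'}(x+\delta)-\langle u,x+\delta\rangle+F_v(x'-\delta)-\langle u',x'-\delta\rangle\\
&\le\big[F_v(x)-\langle u,x\rangle\big]+\big[F_{v'}(x')-\langle u',x'\rangle\big]+\chi\|u-u'\|\,\|v-v'\|.
\end{aligned}$$
Taking the infimum over $x,x'$ proves one direction. Interchanging $v$ and $v'$ proves the other. □

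The function $\Phi$ is concave in $u$ and convex in $v$. The splitting lets us reverse the sign of the concave part, which produces an approximate convex potential for $\mathcal A_0^{-1}$.

**Lemma 3.** *Let $\Psi(u,v)=\Phi(u,v)-2\Phi(u,0)$. If $w=(u,v)\in\mathcal A_0(z)$ and $w'=(u',v')\in\mathcal A_0(z')$, then*
$$\Psi(w')-\Psi(w)\ge\langle w'-w,z\rangle-\chi(\|v\|+\|v'\|)\,\|u'-u\|.$$

*Proof.* Put $\phi(t)=\Phi(u',t)-\Phi(u,t)$ for $t\in\mathcal V$. Then
$$\Psi(w')-\Psi(w)=\big[\Phi(u,v')-\Phi(u,v)\big]-\phi(v)+\big[\phi(v)-\phi(0)\big]+\big[\phi(v')-\phi(0)\big].$$
By (5), the first two terms are at least $\langle y,v'-v\rangle$ and $\langle x,u'-u\rangle$, respectively. Lemma 2 bounds the last two. □

We now state the main results.

**Theorem 1** (last iterate). *Under Assumption 1, for every $\varepsilon>0$ we have $s_k\le\varepsilon D$ whenever*
$$k>N(\varepsilon):=\frac{32}{\varepsilon}+5\Lambda^2+481\Lambda^2\Big\lceil\log_2\max\Big\{1,\frac1{\Lambda\varepsilon}\Big\}\Big\rceil.$$
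*Moreover, $s_k\le518\,\Lambda D/k$ for all $k\ge1$. There is an absolute constant $C$ such that $s_k\le64D/k$ for all $k\ge C\Lambda^2\log(2\Lambda)$.*

Thus, after an initial period whose length depends only on $\Lambda$, the unmodified iteration matches the guarantee of anchoring up to an absolute constant.

**Theorem 2** (error bounds). *Under Assumption 1, suppose that for some $\gamma>0$ and $\theta\in(0,1]$,*
$$\gamma\operatorname{dist}(z_k,\mathcal Z^\star)\le\operatorname{dist}(0,\mathcal A(z_k))^\theta\qquad\text{for all }k\ge1.$$

1. *If $\theta=1$ and $\kappa=2\|M\|/\gamma$, then $s_{k+N}\le s_k/2$ for all $k\ge1$ and all integers $N\ge32\kappa+480\Lambda^2$.*
2. *If $\theta<1$, then $s_k=O(k^{-1/(1-\theta)})$ and $\operatorname{dist}(z_k,\mathcal Z^\star)=O(k^{-\theta/(1-\theta)})$.*

For fixed $A$ and fixed step sizes, $\kappa$ can be made arbitrarily large by changing the remaining data, while $\Lambda$ stays the same. The distance exponent in part 2 is twice the one given for general averaged iterations in [3, Theorem 3.3].

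**Theorem 3** (finite length). *Under Assumption 1, $\sum_{k\ge1}s_k\le C_{n+m}\Lambda D$, where $C_{n+m}$ depends only on $n+m$. In particular, $s_k=o(1/k)$.*

Theorem 3 needs no growth, Kurdyka–Łojasiewicz or definability hypothesis.

The proofs rest on two lemmas. The first collects standard estimates. We write $q_k=\nabla f(x_k)$. If $L=0$, all differences of gradients vanish, and terms that divide them by a power of $L$ are read as zero.

**Lemma 4.** *For $k\ge1$ and $z^\star\in\mathcal Z^\star$,*
$$\|z_k-z^\star\|_M^2+\tfrac15s_k^2\le\|z_{k-1}-z^\star\|_M^2,$$
$$\|u_{k+1}-u_k\|^2\le5\mu_x(s_k^2-s_{k+1}^2),\qquad\|v_k\|\le\sqrt{\mu_y}\,s_k.$$
*Consequently $s_k$ and $D_k$ are nonincreasing, $\sum_ks_k^2\le5D^2$, and $\|z_k-z_j\|_M\le2D_k$ for $j\ge k$.*

*Proof.* Consider two steps $z\to z_+$ and $z'\to z_+'$ of (2). Put
$$\Delta=z-z',\qquad\Delta_+=z_+-z_+',\qquad q=\nabla f(x)-\nabla f(x'),$$
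and let $a=\|q\|/\sqrt L$ and $b=\|\Delta-\Delta_+\|_M$. Monotonicity of $\mathcal A_0$ gives
$$\|\Delta_+\|_M^2+b^2\le\|\Delta\|_M^2-2\langle(q,0),\Delta_+\rangle.$$
Cocoercivity of $\nabla f$ and $M\succeq\operatorname{diag}(LI,0)$ give $\langle(q,0),\Delta_+\rangle\ge a^2-ab$. Since $2a^2-2ab+b^2\ge(a+b)^2/5$, we obtain
$$\|\Delta_+\|_M^2+\tfrac15(a+b)^2\le\|\Delta\|_M^2.\tag{6}$$
Comparing step $k$ with the constant sequence $z^\star$ proves the first inequality.

For any $d$, the Cauchy–Schwarz inequality for $M$ bounds the two blocks of $Md$ by $\sqrt{\mu_x}\|d\|_M$ and $\sqrt{\mu_y}\|d\|_M$. This gives the estimate for $v_k$.

Finally, compare steps $k$ and $k+1$. Then $\Delta=d_k$, $\Delta_+=d_{k+1}$, and
$$\|u_{k+1}-u_k\|\le\sqrt{\mu_x}\,b+\sqrt L\,a\le\sqrt{\mu_x}(a+b).$$
The remaining inequality follows from (6). □

Gradient descent satisfies $\sum_{k<i\le j}s_i^2\lesssim f(x_k)-f(x_j)\le\langle\nabla f(x_k),x_k-x_j\rangle$. The next lemma shows that the inequality between the two outer terms survives for (2), with an error that does not grow with $j$.

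**Lemma 5** (descent inequality). *For all $j\ge k\ge1$,*
$$\sum_{i=k+1}^js_i^2\le4\langle d_k,z_k-z_j\rangle_M+120\Lambda^2s_k^2.\tag{7}$$

*Proof.* The case $j=k$ is trivial, so let $j>k$. Add the inequalities of Lemma 3 around the closed polygon $z_k,z_{k+1},\dots,z_j,z_k$. The values of $\Psi$ cancel, and rearranging leaves
$$\sum_{i=k+1}^j\langle w_i,d_i\rangle+\langle w_k,z_j-z_k\rangle\le E_1+E_2,\tag{8}$$
where
$$E_1=\chi\sum_{i=k}^{j-1}(\|v_i\|+\|v_{i+1}\|)\|u_{i+1}-u_i\|,\qquad E_2=\chi(\|v_j\|+\|v_k\|)\|u_k-u_j\|.$$

*The left side.* Smoothness of $f$ and $L\|x_i-x_{i-1}\|^2\le s_i^2$ give
$$\langle w_i,d_i\rangle=s_i^2+\langle q_{i-1},x_i-x_{i-1}\rangle\ge\tfrac12s_i^2+f(x_i)-f(x_{i-1}).$$
Also,
$$\langle w_k,z_j-z_k\rangle=-\langle d_k,z_k-z_j\rangle_M-\langle q_{k-1},x_j-x_k\rangle.$$
Put $Q=\|q_j-q_{k-1}\|$. The standard lower and upper bounds for a smooth convex function at $x_{k-1}$ are
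$$\begin{aligned}
f(x_j)&\ge f(x_{k-1})+\langle q_{k-1},x_j-x_{k-1}\rangle+Q^2/(2L),\\
f(x_k)&\le f(x_{k-1})+\langle q_{k-1},x_k-x_{k-1}\rangle+s_k^2/2.
\end{aligned}$$
Subtract the second from the first and use $L\le\mu_x$. The left side of (8) is then at least
$$\frac12\sum_{i=k+1}^js_i^2-\langle d_k,z_k-z_j\rangle_M-\frac{s_k^2}2+\frac{Q^2}{2\mu_x}.$$

*The right side.* By Lemma 4 and Young's inequality,
$$E_1\le\sum_{i=k}^{j-1}2\Lambda s_i\sqrt{5(s_i^2-s_{i+1}^2)}\le\frac14\sum_{i=k}^{j-1}s_i^2+20\Lambda^2s_k^2.$$
For the closing edge,
$$\|u_k-u_j\|\le\sqrt{\mu_x}(s_k+s_j)+\|q_{j-1}-q_j\|+Q\le3\sqrt{\mu_x}\,s_k+Q.$$
Therefore
$$E_2\le6\Lambda s_k^2+\frac{2\Lambda s_kQ}{\sqrt{\mu_x}}\le8\Lambda^2s_k^2+\frac{Q^2}{2\mu_x}.$$

Substituting into (8), the terms in $Q$ cancel and
$$\frac14\sum_{i=k+1}^js_i^2\le\langle d_k,z_k-z_j\rangle_M+\Big(28\Lambda^2+\frac34\Big)s_k^2.$$
Since $\Lambda\ge1$, this implies (7). □

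*Proof of Theorem 1.* If $D=0$, all $s_k$ vanish, so assume $D>0$. Lemmas 4 and 5 give
$$Ns_{k+N}^2\le8s_kD_k+120\Lambda^2s_k^2.\tag{9}$$
Fix $s>0$. The indices $i$ with $s_i\in(s/2,s]$ are consecutive. If there are any, let $k$ be the first and apply (9) with $k+N$ the last. This yields
$$\#\{i:s/2<s_i\le s\}\le32D_k/s+481\Lambda^2.\tag{10}$$

Since $\sum_is_i^2\le5D^2$, at most $5\Lambda^2$ indices have $s_i>D/\Lambda$. If $\varepsilon<1/\Lambda$, cover $(\varepsilon D,D/\Lambda]$ by the intervals $(2^{l-1}\varepsilon D,2^l\varepsilon D]$ with $1\le l\le\lceil\log_2(1/(\Lambda\varepsilon))\rceil$, and sum (10). In either case, at most $N(\varepsilon)$ indices have $s_i>\varepsilon D$. Monotonicity of $s_i$ proves the first claim.

If $\varepsilon\ge1/\Lambda$, the number of these indices is at most $5/\varepsilon^2\le5\Lambda/\varepsilon$. If $\varepsilon<1/\Lambda$, the inequality $\lceil\log_2t\rceil\le t$ for $t>1$ gives $N(\varepsilon)\le518\Lambda/\varepsilon$. Hence $s_k\le518\Lambda D/k$.

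Finally,
$$N(64/k)\le k/2+O\big(\Lambda^2\log(2+k/\Lambda)\big).$$
This is less than $k$ once $k\ge C\Lambda^2\log(2\Lambda)$, for a large enough absolute constant $C$. □

*Proof of Theorem 2.* By (3),
$$\operatorname{dist}(z_k,\mathcal Z^\star)\le(2\|M\|^{1/2}s_k)^\theta/\gamma.$$
For $\theta=1$ this gives $D_k\le\kappa s_k$. Then (9) becomes $Ns_{k+N}^2\le(8\kappa+120\Lambda^2)s_k^2$, which proves part 1.

For $\theta<1$ it gives $D_k\le\kappa's_k^\theta$ for a constant $\kappa'$, so the right side of (10) is at most $32\kappa's^{\theta-1}+481\Lambda^2$. Summing over dyadic intervals, as $\eta\downarrow0$ the number of indices with $s_i>\eta$ is
$$O\big(\eta^{\theta-1}+\log(1/\eta)\big)=O(\eta^{\theta-1}).$$
This proves the rate for $s_k$, and the rate for the distance follows. □

*Proof of Theorem 3.* We work in the Euclidean space $\mathbb R^{n+m}/\ker M$, with norm $|\cdot|=\|\cdot\|_M$ and dimension $r$. The case $r=0$ is trivial.

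Let $k_0=\lceil\Lambda^2\rceil$, and let $k_{l+1}$ be the first index after $k_l$ with $s_{k_{l+1}}\le s_{k_l}/2$. Put
$$p_l=z_{k_l},\qquad e_l=\Lambda^2s_{k_l},\qquad\rho_l=|p_l-p_{l+1}|,\qquad\ell_l=\sum_{k_l<i\le k_{l+1}}s_i.$$
Lemma 4 gives $\sum_{i\le k_0}s_i\le\sqrt{10}\,\Lambda D$ and $s_{k_0}\le\sqrt5\,D/\Lambda$. Hence $\sum_le_l\le2\sqrt5\,\Lambda D$.

Every term of $\ell_l$ except the last exceeds $s_{k_l}/2$, so (7) yields
$$\ell_l\le8\rho_l+241e_l.\tag{11}$$
It therefore suffices to bound $\sum_l\rho_l$.

*Step 1: the points $p_l$ are almost self-contracted.* For $j\ge i$, (7) gives $\langle d_i,z_i-z_j\rangle_M\ge-30\Lambda^2s_i^2$. Hence
$$|z_i-z_j|^2\le|z_{i-1}-z_j|^2+60\Lambda^2s_i^2.$$
Fix $l''>l$, and put $\alpha=|p_{l+1}-p_{l''}|$ and $\beta=|p_l-p_{l''}|$. Sum the last inequality over $k_l<i\le k_{l+1}$ with $j=k_{l''}$. Using (11) and $\rho_l\le\alpha+\beta$, we get
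$$\alpha^2\le\beta^2+60e_l\ell_l\le\beta^2+480e_l(\alpha+\beta)+14460e_l^2.$$
This forces $\alpha\le\beta+510e_l$. Since $e_{l+1}\le e_l/2$, it follows with $t_l=1020e_l$ that
$$|p_{l'}-p_{l''}|\le|p_l-p_{l''}|+t_l\qquad(l<l'\le l'').\tag{12}$$

*Step 2: long moves reduce the mean width.* The indices with $\rho_l\le6(r+1)t_l$ contribute at most $C_r\Lambda D$ to $\sum_l\rho_l$. Fix any other index $l$.

For $l'>l$, put $\beta_{l'}=|p_{l'}-p_l|$. By (12), $\rho_l\le2\beta_{l'}+t_l$, so
$$\beta_{l'}\ge\rho_l/3>2(r+1)t_l.$$
Let $\nu_{l'}=(p_{l'}-p_l)/\beta_{l'}$. For $l<l'<l''$, the law of cosines and (12) give
$$2\beta_{l'}\beta_{l''}\langle\nu_{l'},\nu_{l''}\rangle\ge\beta_{l'}^2-2\beta_{l''}t_l-t_l^2\ge-2\beta_{l''}t_l.$$
Thus the unit vectors $\nu_{l'}$ have pairwise inner products at least $-1/(2r+2)$.

By Carathéodory's theorem, every point of their convex hull has squared norm at least
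$$\frac1{r+1}-\frac1{2r+2}=\frac1{2r+2}=:c^2.$$
By separation, there is a unit vector $\nu$ with $\langle\nu,\nu_{l'}\rangle\le-c$ for all $l'>l$.

For unit vectors $\zeta$, define $H_l(\zeta)=\sup_{l'\ge l}\langle\zeta,p_{l'}-p_0\rangle$. We always have $H_l\ge H_{l+1}$. On the cap $|\zeta-\nu|\le c/2$, we have $H_l-H_{l+1}\ge c\rho_l/6$. So the average of $H_l$ over the sphere decreases by at least $c_r\rho_l$, where $c_r>0$ depends only on $r$.

These averages lie in $[0,2D]$. The remaining indices therefore contribute at most $2D/c_r$ to $\sum_l\rho_l$. This proves the length bound. A nonincreasing summable sequence is $o(1/k)$. □

**Remark 1** (exact PDHG and the proximal point method). Suppose that $\nabla f(x_{k-1})$ in (2) is replaced by $\nabla f(x_k)$. Then Theorems 1–3 hold for every $M\succeq0$, provided that $\mu_x$ is also chosen to be at least $L$. The changes are as follows.

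- In (3), $r_k=Md_k$.
- In Lemma 4, $q$ is evaluated at the new points. Then $\langle(q,0),\Delta_+\rangle\ge a^2$, which again gives (6).
- In Lemma 5, take $Q=\|q_j-q_k\|$. Convexity gives $\langle w_i,d_i\rangle\ge s_i^2+f(x_i)-f(x_{i-1})$. The closing edge is handled by $f(x_j)-f(x_k)-\langle q_k,x_j-x_k\rangle\ge Q^2/(2L)$ and $\|u_k-u_j\|\le2\sqrt{\mu_x}s_k+Q$.

We next show that Theorem 1 determines the worst-case complexity of PDHG for each individual pair of matrices.

**Theorem 4** (sharpness). *Fix $A\ne0$, $B\ne0$ and step sizes with $\tau\sigma\|A\|^2\le1$. Let $\Lambda=\chi(A,B)/\sqrt{\tau\sigma}$, which is at least $1$. For every $0<\varepsilon\le1/(2\Lambda)$, there are functions $h,g$ as in Lemma 1 and a starting point such that PDHG with $f=0$ satisfies $s_k>\varepsilon D$ for all*
$$1\le k\le\frac14\Big(\frac1\varepsilon+\Lambda^2\log\frac1{\Lambda\varepsilon}\Big).$$
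*There is also such an instance with $D>0$ and $\sum_ks_k\ge\Lambda D$.*

*Proof.* Write $\chi=\chi(A,B)$. Every $\omega(K,I)$ is at most $\|A\|$, so $\Lambda\ge1$. We use two instances.

*Translation.* Let $b$ be a nonzero row of $B$. Take
$$g=0,\qquad h(x)=\frac{2\varepsilon}{\tau\|b\|}|b^Tx|,\qquad z_0=(b/\|b\|,0).$$
Then $y_k=0$ and $x_k=\max\{1-2\varepsilon k,0\}\,x_0$. Since $D\le1/\sqrt\tau$, we have $s_k=2\varepsilon/\sqrt\tau>\varepsilon D$ for all $k\le1/(2\varepsilon)$.

*Rotation.* Let $(K,I)$ attain the maximum in Definition 1. Let $h$ be the indicator of $V=\ker B_K$, and let $g$ be the indicator of $\{t:t_I=0\}$. Choose unit singular vectors $e\in V$ and $\varphi\in\mathbb R^I$, the latter extended by zeros, such that
$$A_Ie=\varphi/\chi,\qquad\operatorname{proj}_VA^T\varphi=e/\chi.$$
The plane of points $z=(\sqrt\tau\,\alpha e,\sqrt\sigma\,\beta\varphi)$ is invariant. With $\vartheta=1/\Lambda$, the iteration on it is
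$$\alpha_+=\alpha-\vartheta\beta,\qquad\beta_+=\beta+\vartheta(2\alpha_+-\alpha),$$
and $\|z\|_M^2=\alpha^2+\beta^2-2\vartheta\alpha\beta$. Direct substitution gives
$$\|z_+\|_M^2=(1-\vartheta^2)\|z\|_M^2,\qquad\|z-z_+\|_M^2=\vartheta^2\|z\|_M^2.$$
Start from $(\alpha,\beta)=(1,0)$. Since $0\in\mathcal Z^\star$, we have $D\le1$, and
$$s_k=\vartheta(1-\vartheta^2)^{(k-1)/2}.\tag{13}$$
In particular $D>0$ and $\sum_ks_k\ge1/\vartheta\ge\Lambda D$.

If $\Lambda^2\ge2$, then $s_k\ge\vartheta e^{-(k-1)\vartheta^2}$, which exceeds $\varepsilon D$ for all $k\le\Lambda^2\log(1/(\Lambda\varepsilon))$. If $\Lambda^2<2$, then $\Lambda^2\log(1/(\Lambda\varepsilon))<1/\varepsilon$. In both cases, one of the two instances proves the claim. □

By (13), the factor $\Lambda$ in the bound $s_k=O(\Lambda D/k)$ cannot be improved. The rotation needs order $\Lambda^2$ steps to halve its residual, as in the bilinear lower bound of [1]. Theorem 2 shows that, in the setting of Lemma 1, the remaining data enter the halving time only linearly.

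## 4 Application: Fisher Equilibrium Problem

Consider a linear Fisher market with budgets $W_i>0$, utilities $U_{ij}\ge0$ and unit supplies. Assume that every buyer values some good and that every good is valued by some buyer. The Eisenberg–Gale program studied in [15, 16] has the form (1) with $f=0$ and
$$h(x)=-\sum_iW_i\log\Big(\sum_jU_{ij}x_{ij}\Big)+\iota_{\{x\ge0\}}(x),\qquad(Ax)_j=\sum_ix_{ij},$$
where $g$ fixes the supplies. Lemma 1 applies when $B$ stacks the identity and the utility rows. Hence Theorems 1 and 3 hold for exact PDHG, with a constant $\Lambda$ that does not depend on the budgets.

The dependence on the utilities disappears in Shmyrev's program [22]. Its variables are the amounts $b_{ij}$ spent on the pairs with $U_{ij}>0$:
$$\min_{b\ge0}\ -\sum_{i,j}b_{ij}\log U_{ij}+\sum_j(t_j\log t_j-t_j)\quad\text{s.t.}\quad\sum_jb_{ij}=W_i,\quad t_j=\sum_ib_{ij}.$$
Here $h$ and $g$ are separable, and $A$ is the incidence matrix of the bipartite buyer–good graph. The dual variables are a number $\lambda_i$ for each buyer and a log-price $\pi_j$ for each good. With $\bar b=2b^+-b$, a PDHG step is
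$$\begin{aligned}
b_{ij}^+&=\big[b_{ij}+\tau(\log U_{ij}-\lambda_i-\pi_j)\big]_+,\\
\lambda_i^+&=\lambda_i+\sigma\Big(\sum_j\bar b_{ij}-W_i\Big),\\
\pi_j^++\sigma e^{\pi_j^+}&=\pi_j+\sigma\sum_i\bar b_{ij}.
\end{aligned}$$
If $\operatorname{dist}(0,\mathcal A(z))\le\varepsilon$, then $z$ is an approximate equilibrium in the following sense.

- Each budget is met within $\varepsilon$.
- The spending on each good is within $\varepsilon$ of its price $e^{\pi_j}$.
- Each buyer spends only on goods whose utility per unit of money is within a factor $e^{2\varepsilon}$ of the best available.

**Corollary 1.** *Let $N$ be the number of buyers plus the number of goods. Take $\tau=\sigma=(2N)^{-1/2}$, and put $R=\operatorname{dist}(z_0,\mathcal Z^\star)$. Every iterate after the first*
$$O\big(\sqrt N\,R/\varepsilon+N^3\log(2+R/\varepsilon)\big)$$
*satisfies $\operatorname{dist}(0,\mathcal A(z_k))\le\varepsilon$. The total Euclidean movement of the spending and the log-prices is at most $C_NR$, where $C_N$ depends only on $N$.*

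*Proof.* An equilibrium with positive prices exists, so $\mathcal Z^\star\ne\emptyset$. The matrix $A$ is totally unimodular, has $N$ rows, and satisfies $\|A\|^2\le N$. We may therefore take $\chi=N$ and $\Lambda=\sqrt2\,N^{3/2}$. Moreover,
$$(\sqrt2-1)\sqrt N\,I\preceq M\preceq3\sqrt N\,I.$$
For $R>0$, apply Theorem 1 with accuracy $\varepsilon/(6\sqrt N R)$ and use (3). The case $R=0$ is trivial. The length bound follows from Theorem 3. □

The distance $R$ is only logarithmic in the data. Normalize so that $\sum_iW_i=1$ and $\max_jU_{ij}=1$, and start at $z_0=0$. At equilibrium, buyer $i$ has utility $W_ie^{\lambda_i}\le N$, and
$$\lambda_i\ge0,\qquad\log U_{ij}-\lambda_i\le\pi_j\le0.$$
Hence $R=O\big(\sqrt N\log(N/(W_{\min}U_{\min}))\big)$, where $U_{\min}$ is the smallest positive utility.

Liu et al. [16] prove linear convergence of a restarted method for this market, with a rate that depends on the growth constant of the instance. Corollary 1 uses no restarts and no growth constant, and it applies to the current prices at every sufficiently late step. When the KKT error bound holds with constant $\gamma$, Theorem 2 further shows that the same iteration halves its residual every $O(\sqrt N/\gamma+N^3)$ steps.
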